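# SIMULATED ANNEALING ON LARGE STATE SPACES: THE EXACT ORDER OF THE NUMBER OF ITERATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Catoni proved that simulated annealing with $r$ temperature steps has a convergence exponent close to $1/D$, where $D$ is the difficulty of the energy landscape. We strengthen this limit theorem into an explicit inequality, valid at every finite time, whose constants are polynomial in the size of the state space for Metropolis algorithms with symmetric proposals. We then prove a matching lower bound, valid for non monotone schedules as well. Together they give the worst case number of iterations as a function of the number of states, the probability of failure, the precision and the number of temperatures, up to constants depending on $D$ only.

RECUIT SIMULÉ SUR DE GRANDS ESPACES D'ÉTATS : Nous donnons une forme explicite, à temps fini, du théorème de Catoni sur le recuit par paliers. Une minoration valable pour toute suite de températures, monotone ou non, montre qu'elle fournit l'ordre exact du nombre d'itérations dans le pire des cas.

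## INTRODUCTION

The best probability of failure that a cooling schedule of length $N$ can give on a fixed landscape decays like $N^{-1/D}$. This is due to Catoni [1], and to Trouvé [13] for generalised annealing. Theorem 7.1 of [2] shows that $r$ temperatures in geometric progression reach the precision $\eta$ with exponent at least $D^{-1}(\underline D\eta/\overline H)^{1/r}$. Here $\underline D$ and $\overline H$ are prior bounds on the difficulty and on the critical depth $H_1$.

That theorem does not say how large $N$ must be. The finite time bounds of Cot and Catoni [3], restated in [5, theorem 2.7 and remark 2.8], contain extra logarithms and a constant depending on the state space $E$. It comes from the graph formulas of Freidlin and Wentzell, whose terms are products of up to $|E|-1$ transition probabilities. Spectral gap methods ([4], [9], [2, section 6]) give polynomial constants, but only the exponent $\eta/H_1$. Recent work based on weak Poincaré inequalities [8, 10] is directed towards sampling.

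We obtain the optimal exponent and the optimal dependence on $|E|$ together, without graphs and without reversibility (theorem 3.1). For instance, consider Metropolis algorithms on $n$ states, with symmetric proposals whose non zero values are at least $a$, with difficulty at most $D$ and critical depth at most $H\ge 2D\eta$. A schedule which reaches the precision $\eta$ with probability $1-\epsilon$ on all of them needs of the order of
$$\frac{n^{2+D}}{a\,\epsilon^{D}}\ \log\frac n\epsilon\ \log\frac H{D\eta}$$
iterations, and this number suffices. Theorem 5.1 also gives the order for each number $r$ of temperatures, and shows that both logarithms disappear when the schedule is fitted to the landscape.

Lemma 2.1 is standard (compare [4, 6]). Lemma 2.3 is in the spirit of the filling scheme [12]. The landscape of section 4 adds entropy to the two level system of Huse and Fisher [11]. To our knowledge theorems 3.1, 3.2 and 5.1 are new.

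## 1. Hypotheses and examples

**1.1. Volume and resistance.** Let $E$ be a finite set and $(p_\beta)$ a family of Markov matrices on $E$. Let $U:E\to\mathbb R_+$ have minimum $0$, and put $S=\{U=0\}$. Let $\mu:E\to[1,\infty)$, $\rho\ge1$, $D>0$ and $H\ge0$.

**Definition 1.1.** Hypothesis $\mathcal H(\mu,\rho,D,H)$ holds at $\beta$ when:

1. The matrix $p_\beta$ has an invariant measure $m_\beta$ such that $e^{-\beta U}\le m_\beta\le\mu e^{-\beta U}$.
2. Every $x\notin S$ is the origin of a self-avoiding path $x_0=x,\dots,x_j\in S$ such that
$$\sum_{i=1}^j\frac{2}{m_\beta(x_{i-1})p_\beta(x_{i-1},x_i)}\le\rho\exp\big(\beta U(x)+\beta\min\{DU(x),H\}\big).$$

We call $Z=\sum_x\mu(x)$ the volume and $\rho$ the resistance. We speak of the *Gibbs case* when $m_\beta=\mu e^{-\beta U}$. Throughout, $D'=1+1/D$.

**1.2. Chains with rare transitions.** As in [2], suppose that $-\beta^{-1}\log p_\beta(x,y)\to V(x,y)$, with $V$ irreducible. Let $U$ be the virtual energy, so that the invariant probability is $e^{-\beta(U+o(1))}$ [2, proposition 4.1]. The critical depth $H_1$ is the largest depth of a cycle disjoint from $S$. The difficulty is the largest ratio of the depth of such a cycle to its minimal energy. Let $H$ and $D$ be upper bounds for these two numbers.

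The elevation of a path is $\max_i\{U(x_{i-1})+V(x_{i-1},x_i)\}$. Let $x\notin S$, and let $C$ be the largest cycle containing $x$ and disjoint from $S$. By [2, proof of proposition 4.15], some path from $x$ to $S$ has elevation at most
$$\min_CU+\operatorname{depth}(C)\le U(x)+\min\{DU(x),H\}.$$
After erasing loops, these paths have at most $L\le|E|-1$ edges. If $p_\beta\ge ae^{-\beta V}$ on their edges, condition 1 implies condition 2 with $\rho=2L/a$. This gives the following examples.

- *The Metropolis algorithm* with a symmetric proposal matrix $q$ is defined by $p_\beta(x,y)=q(x,y)e^{-\beta(U(y)-U(x))^+}$ for $y\ne x$. It is in the Gibbs case, with $Z=|E|$ and $a$ the least value of $q$ on the paths. If $q$ is reversible for a probability $\pi$, then $Z=1/\min\pi$.
- *The Gibbs sampler* with systematic scan and uniform reference measure [2, section 1.2] is in the Gibbs case. Here $Z=|E|$, and one may take $a=1/|E|$.
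- *Any family with rare transitions* satisfies the hypothesis on a range $c_1\log N\le\beta\le c_2\log N$, where $c_1>0$, with $Z$ and $\rho$ of order $N^{o(1)}$. It suffices to multiply the invariant probability by a suitable factor $N^{o(1)}$.

## 2. Lemmas on killed Markov chains

In the first two lemmas, $p$ is a Markov matrix with a positive invariant measure $m$, and $\tau=\inf\{i\ge0:X_i\in W\}$ is the hitting time of a set $W$. We assume that every $x\notin W$ is joined to $W$ by a self-avoiding path such that
$$\sum_i\frac2{m(x_{i-1})p(x_{i-1},x_i)}\le R(x)<\infty .$$
We put $G(x,y)=\sum_{i\ge0}P_x(X_i=y,\ \tau>i)$.

**Lemma 2.1.** *For $x,y\notin W$ we have $G(x,y)\le R(x)m(y)$. Moreover, if $T_0\ge\sum_{y\notin W}m(y)R(y)$, then $P_x(\tau>M)\le\exp(1-M/(eT_0))$.*

**Lemma 2.2.** *For $t>0$ put*
$$\Phi(t)=\sum_{y\notin W}m(y)\min\{1,tR(y)\},\qquad T(t)=\sum_{i\ge0}\frac{\Phi(2^{i+1}t)}{2^it}.$$
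*Then $P_x(\tau>M)\le tR(x)$ for all $x\notin W$ and all $M\ge\lfloor T(t)\rfloor$.*

**Lemma 2.3.** *For $k=1,\dots,r$, let $p_k$ be a Markov matrix with an invariant measure $m_k$, let $W_k$ be a set at each point of which $m_k\ge1$, and let $M_k\ge0$ be an integer. Let $f_k(y)$ be the probability that the chain $p_k$ started at $y$ avoids $W_k$ at times $0,\dots,M_k$. Then for $x\in E$ and $A\subset E$,*
$$p_1^{M_1}\cdots p_r^{M_r}(x,A)\le f_1(x)+m_r(A)+\sum_{k=2}^r\sum_{y\in E}\big(m_{k-1}(y)-m_k(y)\big)^+f_k(y).$$

Remark: The last lemma says that each change of temperature releases some mass, and that this mass can be forgotten once it has reached $W_k$.

Proof of lemma 2.1: The function $f=G(\cdot,x)$ vanishes on $W$ and satisfies $f-pf=\mathbf 1_{\{x\}}$ outside $W$. By the invariance of $m$, then the Cauchy–Schwarz inequality along the path,
$$m(x)f(x)=\sum_ym(y)f(y)(f-pf)(y)=\frac12\sum_{y,z}m(y)p(y,z)\big(f(y)-f(z)\big)^2\ge\frac{f(x)^2}{R(x)}.$$
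Thus $G(x,x)\le m(x)R(x)$. If $G^*$ is the Green function of the time reversed chain, then
$$m(x)G(x,y)=m(y)G^*(y,x)\le m(y)G^*(x,x)=m(y)G(x,x),$$
which proves the first claim.

Next, $E_x\tau=\sum_yG(x,y)\le\sum_yG(y,y)\le T_0$. Hence $P_x(\tau>\lfloor eT_0\rfloor)\le1/e$ for every $x$, and the Markov property gives the second claim. □

Proof of lemma 2.2: Put $u_k(x)=P_x(\tau>k)$. This sequence is non increasing in $k$, so by lemma 2.1
$$(j+1)\,u_{k+j}(x)\le\sum_{i\ge0}u_{k+i}(x)=\sum_yG(x,y)u_k(y)\le R(x)\sum_{y\notin W}m(y)u_k(y).$$
If $u_k\le2sR$ outside $W$, the last sum is at most $\Phi(2s)$. Therefore $u_{k+j}\le sR$ for $j=\lfloor\Phi(2s)/s\rfloor$.

For $I$ large enough, $u_0\le2^{I+1}tR$. Apply the preceding step with $s=2^It,2^{I-1}t,\dots,t$. The total time used is an integer not exceeding $T(t)$. □

Proof of lemma 2.3: Suppose that a probability $\nu$ satisfies $\nu\le m_k+\xi$ for a measure $\xi\ge0$. On $W_k$ we have $\nu\le1\le m_k$, so $\xi$ may be replaced by its restriction to $E\setminus W_k$. Moreover $\nu p_k\le m_k+\xi p_k$. Alternating these two operations gives
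$$\nu p_k^{M_k}\le m_k+\xi',\qquad \xi'\ge0,\qquad\xi'(E)=\sum_y\xi(y)f_k(y).$$

Let $\nu_k$ be the law of the chain after stage $k$. Taking for $\xi$ the unit mass at $x$, we get $\nu_1\le m_1+\xi_1$ with $\xi_1(E)=f_1(x)$. If $\nu_{k-1}\le m_{k-1}+\xi_{k-1}$, take $\xi=\xi_{k-1}+(m_{k-1}-m_k)^+$. We get $\nu_k\le m_k+\xi_k$ with
$$\xi_k(E)\le\xi_{k-1}(E)+\sum_y(m_{k-1}-m_k)^+(y)f_k(y).$$
The lemma follows by summation. □

## 3. Simulated annealing algorithms

**3.1. Description.** A schedule is a sequence $(\beta_1,\dots,\beta_N)\in\mathbb R_+^N$. Under $P_x$ the chain starts at $x$ and makes its $i$th transition according to $p_{\beta_i}$. In this section the schedule consists of $M_1$ iterations at $\gamma_1$, then $M_2$ at $\gamma_2$, and so on, with $\gamma_1\le\dots\le\gamma_r$ and $N=\sum_kM_k$.

**3.2. Convergence results.** We assume $\mathcal H(\mu,\rho,D,H)$ at $\gamma_1,\dots,\gamma_r$. We put $\omega=D'$ in the Gibbs case and $\omega=r$ otherwise.

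**Theorem 3.1.** *Let $\eta>0$, $0<\delta<1$ and $0<\theta\le1$, and put*
$$Z_\delta=\sum_{y\in E}\mu(y)\min\{1,\ \delta^{-1}e^{-\gamma_1U(y)}\}\le Z.$$
*Assume that $e^{-\gamma_r\eta}\le\delta^\theta$ and that, for $2\le k\le r$,*
$$\theta\gamma_k\le\gamma_{k-1},\qquad M_k\ge3D'\rho Z_\delta\,\delta^{-D}.$$
*Then for every $x\in E$,*
$$P_x\big(U(X_N)\ge\eta\big)\le\omega Z_\delta\,\delta^\theta+\exp\Big(1-\frac{M_1e^{-\gamma_1H}}{e\rho Z}\Big).$$
*If also $M_1\ge3D'\rho Z_\delta\delta^{-D}$, the last term may be replaced by $(\delta e^{\gamma_1U(x)})^{1+D}$.*

**Corollary 3.1.** *Let $\overline H>H$, $0<\underline D\le D$, $0<\eta<\overline H/\underline D$ and $N\ge r$. Put $\theta=(\underline D\eta/\overline H)^{1/r}$ and $M=\lfloor N/r\rfloor$. Consider the schedule of [2, theorem 7.1], for which $\gamma_k=\theta^{1-k}\log(N/r)/\overline H$ and $M_k\ge M$. Then for every $x\in E$,*
$$P_x\big(U(X_N)\ge\eta\big)\le\omega Z\Big(\frac{3D'\rho Z}{M}\Big)^{\theta/D}+\exp\Big(1-\frac{M\,(N/r)^{-H/\overline H}}{e\rho Z}\Big).$$

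Remarks:

- With $Z$ and $\rho$ of order $N^{o(1)}$, the corollary gives the exponent $\theta/D$. It therefore contains theorem 7.1 of [2] under its original weak assumption.
- If $r$ is fixed and $Z$ and $\rho$ are bounded, the bound is $O(N^{-\theta/D})$, without the logarithmic factor of [3, theorem 6.2].
- The second form of the theorem counts only the states of low energy. Suppose that $\mu(\{U\le u\})\le Be^{\sigma u}$ for all $u\ge0$. Take $\Delta\ge D'U(x)$, $\Delta>0$, and $\gamma_1=\Delta^{-1}\log(1/\delta)$. The last term is then at most $\delta$. If $\gamma_1\ge2\sigma$, we also have
$$Z_\delta=\int_\Delta^\infty\gamma_1e^{-\gamma_1(u-\Delta)}\mu(\{U\le u\})\,du\le2Be^{\sigma\Delta},$$
whatever the size of $E$.

Proof of theorem 3.1: Put $w_k=e^{-\gamma_kU}$. We use lemma 2.3 with $W_k=S$ and $m_k=m_{\gamma_k}$.

At stage $k$, we may take $R=\rho w_k^{-1-D}$ in lemma 2.2. For any $\delta'\ge\delta$,
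$$\Phi\big(\delta'^{\,1+D}/\rho\big)\le\sum_y\mu w_k\min\{1,(\delta'/w_k)^{1+D}\}\le\sum_y\mu\min\{w_1,\delta'\}\le Z_\delta\,\delta'.\tag{1}$$
With $t=\delta^{1+D}/\rho$ this gives
$$T(t)\le2\rho Z_\delta\delta^{-D}\sum_{i\ge1}2^{-i/D'}\le\frac{2D'}{\log2}\,\rho Z_\delta\delta^{-D}\le3D'\rho Z_\delta\delta^{-D}.$$
Consequently
$$f_k\le\min\{1,(\delta/w_k)^{1+D}\}\tag{2}$$
for $k\ge2$, and also for $k=1$ under the additional assumption on $M_1$. The other bound on $f_1(x)$ follows from lemma 2.1, with $R=\rho e^{\gamma_1(U+H)}$ and $T_0=\rho Ze^{\gamma_1H}$.

Now put $\varphi(v)=\min\{1,(\delta^\theta/v)^{1+D}\}$. This function is non increasing, and
$$\int_0^\infty\varphi=D'\delta^\theta,\qquad v\varphi(v)\le\min\{v,\delta^\theta\}.$$
Since $w_k\ge w_{k-1}^{1/\theta}$ and $\theta\le1$, inequality (2) gives $f_k\le\varphi(w_{k-1})$ for $k\ge2$. Moreover $w_r\le\delta^\theta$ on $A=\{U\ge\eta\}$.

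Fix a state $y$, and consider its contribution to the last two terms of lemma 2.3, divided by $\mu(y)$. In the Gibbs case it is at most
$$w_r\mathbf 1_A+\sum_{k=2}^r(w_{k-1}-w_k)\varphi(w_{k-1})\le\int_0^{w_1}\varphi\le D'\min\{w_1,\delta^\theta\}.\tag{3}$$
In general it is at most
$$w_r\mathbf 1_A+\sum_{k=2}^rw_{k-1}\varphi(w_{k-1})\le r\min\{w_1,\delta^\theta\}.$$
We conclude by summing over $y$, using the last inequality of (1) with $\delta'=\delta^\theta$. □

Proof of corollary 3.1: Take $\delta=(3D'\rho Z/M)^{1/D}$. If $\delta\ge1$ the claim is trivial. Otherwise the theorem applies, because $e^{-\gamma_r\eta}=(N/r)^{-\theta/\underline D}\le\delta^\theta$. □

**3.3. Schedules fitted to the density of states.** The density of states is the image of the measure $\mu$ under $U$. When it is known, the length of each stage can be matched to the number of states which freeze during that stage.

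**Theorem 3.2.** *Assume that $\mathcal H(\mu,\rho,D,H)$ holds in the Gibbs case for all $\beta>0$, and let $0<\epsilon<1$. There is a non decreasing schedule, depending only on $D$, $\rho$, $\epsilon$ and the density of states, such that*
$$\max_xP_x(X_N\notin S)\le\epsilon\qquad\text{and}\qquad N\le C\rho Z\,(Z/\epsilon)^D.$$
*The constant $C$ depends only on $D$.*

Proof: We may assume $S\ne E$. Put
$$\delta=\frac{\epsilon}{e^2D'Z},\qquad\lambda=\log\frac1\delta,\qquad\theta=\frac\lambda{\lambda+1},$$
so that $\delta^\theta\le e\delta$. Let $\gamma_k=\theta^{1-k}/\max U$, and choose $r$ so that $\gamma_rU\ge\lambda$ outside $S$. Put $W_k=\{\gamma_kU\le1\}\supset S$.

Let $T_k$ be the number $T(t)$ of lemma 2.2 for $W=W_k$, $m=\mu w_k$, $R=\rho w_k^{-1-D}$ and $t=\delta^{1+D}/\rho$. Take $M_k=\lfloor T_k\rfloor$, which may be zero. Then (2) holds for every $k$, and $f_1=0$ because $W_1=E$. The invariant measure $e\mu w_k$ is at least $1$ on $W_k$. Lemma 2.3 for these measures, together with (3), gives
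$$P_x(X_N\notin S)\le eD'Z\delta^\theta\le\epsilon.$$

It remains to bound $N$. Put $v_k=w_k/\delta$, so that $tR=v_k^{-1-D}$ and $w_k/t=\rho\delta^{-D}v_k$. In the series defining $T_k$, bound $\min\{1,z\}$ either by $1$ or by $z^{(1+D/2)/(1+D)}$. Both choices give a convergent geometric series, whence
$$T_k\le C\rho\delta^{-D}\sum_{y\notin W_k}\mu(y)\min\{v_k(y),v_k(y)^{-D/2}\}.$$

Fix $y$ and put $z_k=\gamma_kU(y)$. Then $v_k(y)=e^{\lambda-z_k}$ and $z_{k+1}-z_k=z_k/\lambda$, and only the indices with $z_k>1$ contribute. The values $z_k\ge\lambda/2$ are at least $1/2$ apart, so the corresponding terms $\min\{v_k,v_k^{-D/2}\}$ have a sum bounded in terms of $D$. At most $\lambda^2$ values lie in $(1,\lambda/2)$, and each contributes at most $e^{-D\lambda/4}$. Hence $\sum_kT_k\le C\rho Z\delta^{-D}$. □

## 4. A landscape on which every schedule is slow

**4.1. Construction.** Let $u>0$ and $0<a\le1/4$. Let $d,J\ge1$ be integers, put $g=3^d$, and assume that $d+J\le g/8$. The state space consists of:

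- a ground state $0$;
- a barrier $1,\dots,J$, of energy $(1+D)u$;
- a complete ternary tree of depth $d$, of energy $u$, with root $o$ and $g$ leaves.

The edges are those of the tree and those of the path $0,1,\dots,J,o$. There are at most $2g$ states. We consider the Metropolis algorithm which proposes each neighbour with probability $a$, and we put $K=g(J+1)/(4a)$.

**4.2. Two necessary conditions.**

**Proposition 4.1.** *Let $0<\epsilon\le1/64$. Any schedule, monotone or not, such that $\max_xP_x(X_N\ne0)\le\epsilon$ satisfies*
$$\sum_{i:\ \beta_iu>\log(g/(8\epsilon))}e^{-\beta_iDu}\ge K,\tag{4}$$
$$\sum_{i=1}^Ne^{-\beta_iDu}\ge\frac K{20}\log\frac1\epsilon.\tag{5}$$

Remark: Take $J=1$ and $a=1/8$, and identify the vertices of equal depth. We get a chain on $d+3$ states whose transitions are within a fixed factor of $e^{-\beta V}$, as assumed in [3]. By (4) it needs more than $3^d$ iterations. Thus that assumption alone cannot give a bound polynomial in $|E|$, and a parameter such as $Z$ is required.

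Proof: Put $y_i=e^{-\beta_iDu}$. Let $h(j)=j/(J+1)$ for $0\le j\le J$, and let $h=1$ on the tree. Then $p_{\beta_i}h=h$ outside $\{0,o\}$, and $p_{\beta_i}h(o)=1-ay_i/(J+1)$.

Given $\alpha>0$ and a set $I$ of times, define measures $\sigma_i$ on $E\setminus\{0\}$ as follows. The measure $\sigma_0$ gives mass $\alpha$ to each leaf and no mass elsewhere. To obtain $\sigma_i$, restrict $\sigma_{i-1}p_{\beta_i}$ to $E\setminus\{0\}$ and, if $i\in I$, add the mass $ay_i\sigma_{i-1}(o)$ at state $1$. Then
$$\sigma_i(h)=\sigma_{i-1}(h)-\mathbf 1(i\notin I)\,\frac{ay_i\,\sigma_{i-1}(o)}{J+1}.\tag{6}$$

We claim that
$$\sigma_i\le2\alpha\ \text{ on the barrier},\qquad\sigma_i\le(1+3^{-j})\alpha\ \text{ at each vertex of depth }j.\tag{7}$$
All leaves have the same mass, and $\sigma_i(h)\le g\alpha$ by (6), so each leaf has mass at most $\alpha$. For the other states we use induction on $i$:

- A barrier state keeps at most $(1-2a)2\alpha$ and receives at most $2a\alpha$ from each side.
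- The new mass of the root is at most $(1-3a)2\alpha+2a\alpha+3a\cdot\frac43\alpha=2\alpha$.
- At depth $0<j<d$, the bound is preserved because $\psi_j=1+3^{-j}$ satisfies $\psi_j=(1-4a)\psi_j+a\psi_{j-1}+3a\psi_{j+1}$.

This proves (7). Together with (6) it gives
$$\sigma_N(h)\ge g\alpha\Big(1-\frac1{2K}\sum_{i\notin I}y_i\Big).\tag{8}$$

To prove (4), take $\alpha=2\epsilon/g$ and $I=\{i:e^{-\beta_iu}\ge4\alpha\}$. By (7), the total mass of $\sigma_i$ is at most $4g\alpha\le1/2$. Let $\nu_i$ be the probability obtained by putting the missing mass at $0$. For $i\in I$,
$$\nu_{i-1}(0)\,p_{\beta_i}(0,1)\ge\tfrac12ay_ie^{-\beta_iu}\ge2a\alpha y_i\ge ay_i\sigma_{i-1}(o).$$
Hence $\nu_{i-1}p_{\beta_i}\ge\nu_i$ outside $0$, for every $i$.

The graph distance from $X_i$ to $0$ is a birth and death chain. Its probabilities of moving from $j$ to $j+1$ and from $j+1$ to $j$ add up to at most $4a\le1$, so it is stochastically monotone. The function $\phi_i(x)=P(X_N\ne0\mid X_i=x)$ is therefore minimal at $0$. It follows that
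$$\nu_{i-1}(\phi_{i-1})=(\nu_{i-1}p_{\beta_i})(\phi_i)\ge\nu_i(\phi_i).$$
Thus $\epsilon\ge\nu_0(\phi_0)\ge\nu_N(\phi_N)\ge\sigma_N(h)$, and (8) gives (4).

To prove (5), consider a block of consecutive times on which $\sum y_i\le K/2$. Apply the construction to this block with $\alpha=1/g$ and $I=\emptyset$. It then describes the chain started at a uniform leaf and killed at $0$. At the end of the block $\sigma(h)\ge3/4$, by (8). By (7), the states other than leaves contribute at most $(g/2+d+J)/g\le5/8$ to $\sigma(h)$. By symmetry, a chain which starts the block at any leaf therefore ends it at a leaf with probability at least $1/8$.

Since $y_i\le1\le K/4$, the schedule can be cut into at most $1+4\sum_iy_i/K$ such blocks. Hence $\log(1/\epsilon)\le(1+4\sum_iy_i/K)\log8$, which implies (5) because $\epsilon\le1/64$. □

## 5. The optimal number of iterations

**5.1. Description.** Let $\mathcal K=\mathcal K(n,L,a,D,H)$ be the class of Metropolis algorithms on at most $n$ states, with symmetric $q$, which have the following property. Every $x$ is joined to $S$ by a path of at most $L$ edges along which
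$$q\ge a\qquad\text{and}\qquad U\le U(x)+\min\{DU(x),H\}.$$
The constraint on the length is void when $L=n$. By section 1, every member of $\mathcal K$ is in the Gibbs case, with $Z\le n$ and $\rho=2L/a$.

A schedule *succeeds* if $\max_xP_x(U(X_N)\ge\eta)\le\epsilon$. For $1\le r\le\infty$, let $N_r$ be the least length of a schedule which takes at most $r$ distinct values and succeeds on every member of $\mathcal K$. Let $N_*$ be the least $N$ such that each member has a successful schedule of its own, of length at most $N$. Monotonicity is not required in either definition.

**5.2. Matching upper and lower bounds.** Put
$$\kappa=\frac H{D\eta},\qquad\ell=\log\frac1\epsilon,\qquad\Psi_r(t)=\min_{s\in\mathbb N,\ 1\le s\le r}\ s\,\ell^{1/s}\,t^{D\kappa^{1/s}}.$$
Below, $c$ and $C$ denote positive constants depending only on $D$, and $\asymp$ means equality up to such constants.

**Theorem 5.1.** *Let $n\ge1000$, $2\log n\le L\le n$, $0<a\le1/4$, $\kappa\ge2$ and $0<\epsilon\le1/64$. For every $r$,*
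$$c\,\frac{nL}a\,\Psi_r\Big(\frac n{48\epsilon}\Big)\le N_r\le C\,\frac{nL}a\,\Psi_r\Big(\frac{2D'n}\epsilon\Big).\tag{9}$$
*Moreover*
$$N_\infty\asymp\frac{nL}a\Big(\frac n\epsilon\Big)^D\log\frac n\epsilon\ \log\kappa,\qquad N_*\asymp\frac{nL}a\Big(\frac n\epsilon\Big)^D.\tag{10}$$
*All the upper bounds are attained by non decreasing schedules.*

Remarks:

- Letting $\epsilon\to0$ with $r$ fixed shows that the exponent $D^{-1}(D\eta/H)^{1/r}$ of [2, 3] is the best that $r$ temperatures can guarantee on $\mathcal K$.
- Non monotone schedules can do better on particular instances [7]. In the worst case they improve only the constants.
- The quantities in (10) exceed $n$ in order of magnitude. A guarantee better than enumeration thus requires more information than $D$ and $H$, for example that of the third remark of section 3.2.
- We do not determine the best values of $c$ and $C$, nor whether the factor $\omega=r$ of theorem 3.1 is needed outside the Gibbs case.

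Proof: *Upper bound in (9).* Put $t=2D'n/\epsilon$ and $A=D\log t$, so that $A\ge D\ell$. Fix $s\le r$ and put
$$y=\kappa^{1/s},\qquad\zeta=\frac{\log\ell}{Ay},\qquad z=ye^{\zeta/s},\qquad z_1=ze^{-\zeta}.$$
Then $z_1z^{s-1}=\kappa$. Take $\gamma_k=Az_1z^{k-1}/H$ for $1\le k\le s$, so that $\gamma_s\eta=\log t$. Take also $\theta=1/z$, $\delta=t^{-z}$ and
$$M_1=\big\lceil e\rho n\,e^{Az_1}\log(2e/\epsilon)\big\rceil,\qquad M_k=\big\lceil3D'\rho n\,e^{Az}\big\rceil\quad(k\ge2).$$
Both terms in theorem 3.1 are at most $\epsilon/2$, so this schedule succeeds on $\mathcal K$.

We have $0\le\zeta\le1/D$ and $Ay\zeta^2\le(\log\ell)^2/A\le1/D$. Since $e^v\le1+v+Cv^2$ for $|v|\le1/D$,
$$Az\le Ay+\frac{\log\ell}s+C,\qquad Az_1\le Ay+\frac{\log\ell}s-\log\ell+C.$$
Every stage thus has length at most $C\rho n\,\ell^{1/s}e^{Ay}$. Summing over the $s$ stages and minimising over $s$ gives the bound.

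*Lower bound in (9).* In section 4, let $d$ be the largest integer such that $2\cdot3^d\le n$, and let $J=\lceil L/100\rceil$. Our assumptions give
$$g\ge n/6,\qquad d+J\le g/8,\qquad d+J+1\le L,\qquad K\ge\frac{nL}{2400a}.$$
For every $u\in[\eta,H/D]$ the landscape belongs to $\mathcal K$, and $\{U\ge\eta\}=E\setminus\{0\}$.

Now put $t=g/(8\epsilon)\ge n/(48\epsilon)$, $A=D\log t\ge D\ell$ and $b_0=A/H$. Consider a schedule with at most $r$ values which succeeds on $\mathcal K$. Inequality (4) with $u=A/(Db)$ reads
$$\sum_{i:\ \beta_i>b}e^{-A\beta_i/b}\ge K,\qquad b_0\le b\le\kappa b_0.\tag{11}$$

As long as $b_{k-1}\le\kappa b_0$, let $\gamma_k$ be the smallest value of the schedule exceeding $b_{k-1}$, which exists by (11), and put $b_k=\gamma_k+b_{k-1}/A$. The $\gamma_k$ increase strictly, so the construction stops at a finite index $s\le r$, with $b_s>\kappa b_0$. Put $z_k=b_k/b_{k-1}$, so that $z_1\cdots z_s>\kappa$. By (11),
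$$Ke^{Az_k-1}\le\sum_{i:\ \beta_i\ge\gamma_k}e^{-A(\beta_i-\gamma_k)/b_{k-1}}.$$
For $j\ge k$ we have $\gamma_j-\gamma_k\ge(j-k)b_{k-1}/A$. When we sum over $k$, each time $i$ therefore contributes at most $\sum_{j\ge0}e^{-j}<2$. Hence
$$N\ge\frac K{2e}\sum_{k=1}^se^{Az_k}.\tag{12}$$

Suppose first that all the $\beta_i$ exceed $b_0$. Then (5) with $u=H/D$ gives $N\ge K\ell e^{\gamma_1H}/20=K\ell e^{Az_1-1}/20$. We add this to (12) and apply the inequality between arithmetic and geometric means twice:
$$N\ge cK\Big(\ell e^{Az_1}+\sum_{k=2}^se^{Az_k}\Big)\ge cK\,s\,\ell^{1/s}e^{A\kappa^{1/s}}\ge cK\,\Psi_r(t).$$

Suppose now that some $\beta_i\le b_0$. Then $s+1\le r$, and (12) gives in the same way $N\ge cKse^{A\kappa^{1/s}}$. Since $\kappa\ge2$, we have $\kappa^{1/s}-\kappa^{1/(s+1)}\ge\frac12(s+1)^{-2}$. Moreover
$$\frac{\log\ell}{s+1}-\frac A{2(s+1)^2}\le\frac{(\log\ell)^2}{2A}\le\frac1{2D}.$$
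It follows that $N\ge cK(s+1)\,\ell^{1/(s+1)}e^{A\kappa^{1/(s+1)}}\ge cK\,\Psi_r(t)$. This completes the proof of (9).

*Proof of (10).* Let $t\ge1/\epsilon$. For every $s$,
$$s\,t^{D\kappa^{1/s}}\ge s\,t^D\exp\big(D\log t\,\log\kappa/s\big)\ge D\,t^D\log t\,\log\kappa.$$
For $s=\lceil\log t\,\log\kappa\rceil$ we have $\kappa^{1/s}\le1+2/\log t$ and $\ell^{1/s}\le C$. Hence $\Psi_\infty(t)\asymp t^D\log t\,\log\kappa$, and (9) gives the order of $N_\infty$.

The upper bound for $N_*$ is theorem 3.2. For the lower bound, take the landscape above with $u=\eta$. Each term of (4) is at most $(8\epsilon/g)^D$, so $N_*\ge K\big(g/(8\epsilon)\big)^D$. □
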